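# A Short Proof of the Guarantees of Policy Iteration Based on Stochastic Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy iteration based on stochastic factorization (PISF) computes a policy for a Markov decision process (MDP) from a compact approximation of its transitions and rewards. Barreto, Pineau, and Precup (2014) showed that PISF terminates, and they bounded the loss of its output in terms of the factorization error. Their proof identifies PISF with policy iteration on an auxiliary MDP, and then invokes the convergence theorem for that algorithm and two approximation results of Whitt. This paper derives both guarantees from one inequality, a one-sided form of the simulation lemma that is proved in a few lines. The argument needs no auxiliary MDP, no optimality equation, and no outside theorem. It covers the random tie-breaking prescribed for PISF, and it yields a sharper bound, which is attained by an MDP with three states.

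## 1. Introduction

Large sequential decision problems are usually solved through a simplified model. Two questions then arise: whether the solution method stops, and how well the policy it returns performs in the real problem.

Barreto, Pineau, and Precup (2014) answered both questions for *policy iteration based on stochastic factorization* (PISF). This algorithm approximates each transition matrix of a *Markov decision process* (MDP) by a product of two stochastic matrices, and evaluates policies with the product taken in the opposite order. Their main theorem (their Proposition 3) says that PISF terminates and that its loss is controlled by the error of the factorization.

The two questions are traditionally handled by different tools. The theory of policy iteration compares *two policies in one model* (Howard, 1960; Puterman, 1994). Perturbation bounds such as the *simulation lemma* compare *one policy in two models* (Whitt, 1978; Kearns & Singh, 2002). A further argument is needed to bring PISF within reach of either tool.

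This paper builds on the observation that a perturbation bound can do all of the work, provided that it is stated for solutions of Bellman *inequalities*. This change costs nothing in its proof, and the inequalities required can be read directly from the loop of PISF. One application of the bound gives termination, and two more give the error bound.

Section 2 fixes the notation and describes the algorithm. The complete proof occupies Sections 3.1 and 3.2. Section 3.3 shows that the resulting bound is attained, and Section 3.4 compares the proof with earlier ones. Section 4 traces the origin of the ideas used, and Section 5 concludes.

## 2. Background

This section collects the definitions needed to state the theorem.

### 2.1 Notation

The $i^{\text{th}}$ row of a matrix $\mathbf P$ is written $\mathbf p_i$. Inequalities between vectors hold entry by entry, and a scalar added to or compared with a vector stands for a constant vector. The extreme entries of $\mathbf y$ are $y_{\max}$ and $y_{\min}$. The norms used are $\|\mathbf y\|_\infty=\max_i|y_i|$ and $\|\mathbf P\|_\infty=\max_i\sum_j|p_{ij}|$. A matrix is *stochastic* if it is nonnegative and its rows sum to one; products of such matrices are stochastic. A discount factor $\gamma\in[0,1)$ is fixed throughout. If $\mathbf P$ is square and stochastic, then $\|\gamma\mathbf P\|_\infty<1$, so $\mathbf I-\gamma\mathbf P$ is invertible.

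### 2.2 Markov Decision Processes

An MDP $M\equiv(S,A,\mathbf P^a,\mathbf r^a,\gamma)$ has finite sets of states $S$ and actions $A$. Each action $a$ has a stochastic matrix $\mathbf P^a\in\mathbb R^{|S|\times|S|}$ and a reward vector $\mathbf r^a\in\mathbb R^{|S|}$. For a *policy* $\sigma\in A^{|S|}$, the $i^{\text{th}}$ rows of $\mathbf P^\sigma$ and $\mathbf r^\sigma$ are those of $\mathbf P^{\sigma_i}$ and $\mathbf r^{\sigma_i}$. The *value function* of $\sigma$ is the solution of

$$\mathbf v^\sigma=\mathbf r^\sigma+\gamma\mathbf P^\sigma\mathbf v^\sigma, \tag{1}$$

and the *optimal value function* is given by $v^*_i=\max_\sigma v^\sigma_i$.

### 2.3 Policy Iteration Based on Stochastic Factorization

PISF receives stochastic matrices $\mathbf D^a\in\mathbb R^{|S|\times m}$, for $a\in A$, a stochastic matrix $\mathbf K\in\mathbb R^{m\times|S|}$, and a vector $\bar{\mathbf r}\in\mathbb R^m$. The intention is that $\mathbf D^a\mathbf K\approx\mathbf P^a$ and $\mathbf D^a\bar{\mathbf r}\approx\mathbf r^a$. The matrix $\mathbf D^\sigma$ is assembled row by row, like $\mathbf P^\sigma$.

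The algorithm starts from an arbitrary policy $\pi$. Each iteration first solves

$$\bar{\mathbf v}^\pi=\bar{\mathbf r}+\gamma\mathbf K\mathbf D^\pi\bar{\mathbf v}^\pi. \tag{2}$$

It then picks $\pi'_i\in\operatorname{argmax}_a(\mathbf D^a\bar{\mathbf v}^\pi)_i$ for each $i$, so that

$$\mathbf D^{\pi'}\bar{\mathbf v}^\pi\ge\mathbf D^\sigma\bar{\mathbf v}^\pi\quad\text{for every policy }\sigma. \tag{3}$$

If $\pi'=\pi$, the algorithm returns $\pi$. Otherwise it continues from $\pi'$.

Barreto et al. break ties in the argmax at random. Termination must therefore be understood to hold with probability one: if $\bar{\mathbf r}=\mathbf 0$, all actions tie, and the draws could alternate forever. Only the following property of the tie-breaking rule is used.

> **(T)** There is $q>0$ such that, whenever an iteration finds the same vector (2) as its predecessor, it repeats the predecessor's choice of $\pi'$ with probability at least $q$, given the run so far.

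Uniform tie-breaking satisfies (T) with $q=|A|^{-|S|}$. Any rule that draws $\pi'$ from a distribution determined by $\bar{\mathbf v}^\pi$ satisfies it for some $q$, because only finitely many distributions occur. Choosing the lowest index, or keeping the current action when possible, gives $q=1$.

## 3. Analysis of the Algorithm

This section first compares two Markov processes and then applies the comparison to PISF.

### 3.1 Comparing Two Markov Processes

The vectors $\mathbf y$ and $\mathbf z$ in the following proposition need not be value functions.

**Proposition 1.** *Let $\varepsilon,\delta,\Delta\ge0$. Let $\mathbf P,\mathbf P'\in\mathbb R^{n\times n}$ be stochastic, with $\|\mathbf P-\mathbf P'\|_\infty\le2\delta$. Let $\mathbf r,\mathbf r'\in\mathbb R^n$ satisfy $r_i-r'_i\le\varepsilon$ and $r_i-r'_j\le\varepsilon+\Delta$ for all $i,j$. If*

$$\mathbf y\le\mathbf r+\gamma\mathbf P\mathbf y\qquad\text{and}\qquad\mathbf z\ge\mathbf r'+\gamma\mathbf P'\mathbf z, \tag{4}$$

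*then*

$$\mathbf y-\mathbf z\le\frac{\varepsilon+\theta\Delta}{1-\gamma},\qquad\text{where }\ \theta=\frac{\gamma\delta}{1-\gamma+\gamma\delta}. \tag{5}$$

*Proof.* Subtracting $\varepsilon$ from $\mathbf r$ and $\varepsilon/(1-\gamma)$ from $\mathbf y$ preserves (4), so one may assume that $\varepsilon=0$. Let $\alpha=\max_i(y_i-z_i)$ and $\beta=y_{\max}-z_{\min}\ge\alpha$. By (4), for all $i$ and $j$,

$$y_i-z_j\le r_i-r'_j+\gamma(\mathbf p_i\mathbf y-\mathbf p'_j\mathbf z). \tag{6}$$

The term in parentheses is at most $\beta$. Hence $\beta\le\Delta+\gamma\beta$, that is, $\beta\le\Delta/(1-\gamma)$.

For $j=i$, let $\mathbf c$ be the entrywise minimum of $\mathbf p_i$ and $\mathbf p'_i$, and let $1-d$ be its sum. The rows $\mathbf p_i-\mathbf c$ and $\mathbf p'_i-\mathbf c$ are nonnegative and each sums to $d$. Together they add up to $|\mathbf p_i-\mathbf p'_i|$, so $d\le\delta$. Thus

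$$\mathbf p_i\mathbf y-\mathbf p'_i\mathbf z=\mathbf c(\mathbf y-\mathbf z)+(\mathbf p_i-\mathbf c)\mathbf y-(\mathbf p'_i-\mathbf c)\mathbf z\le(1-d)\alpha+d\beta\le(1-\delta)\alpha+\delta\beta.$$

Now (6) gives $\alpha\le\gamma(1-\delta)\alpha+\gamma\delta\beta$, and so $\alpha\le\theta\beta\le\theta\Delta/(1-\gamma)$. $\square$

When $\mathbf P=\mathbf P'$ and $\mathbf r=\mathbf r'$, one can take $\varepsilon=\delta=0$ and $\Delta=r_{\max}-r_{\min}$. The conclusion is then $\mathbf y\le\mathbf z$.

### 3.2 Convergence and Error Bound

The next result is the main theorem. The rightmost expression in (7) is the bound of Barreto et al. (2014, Proposition 3), with the same constants and the same $\Delta$.

**Proposition 2.** *Let $M$ be an MDP, and let PISF be run on any input $\mathbf D^a,\mathbf K,\bar{\mathbf r}$ as in Section 2.3. Define*

$$\varepsilon=\max_a\|\mathbf r^a-\mathbf D^a\bar{\mathbf r}\|_\infty,\qquad\delta=\tfrac12\max_a\|\mathbf P^a-\mathbf D^a\mathbf K\|_\infty,\qquad\Delta=\max_{a,i}(\mathbf D^a\bar{\mathbf r})_i-\min_{a,i}(\mathbf D^a\bar{\mathbf r})_i,$$

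*and let $\theta$ be as in (5). Then:*

*(i) PISF stops after finitely many iterations with probability one. If $q=1$, it stops within $|A|^{|S|}+1$ iterations.*

*(ii) The policy $\pi$ that it returns satisfies*

$$\|\mathbf v^*-\mathbf v^\pi\|_\infty\le\frac{2(\varepsilon+\theta\Delta)}{1-\gamma}\le\frac{2}{1-\gamma}\left(\varepsilon+\frac{\gamma}{2(1-\gamma)}\max_a\|\mathbf P^a-\mathbf D^a\mathbf K\|_\infty\,\Delta\right). \tag{7}$$

*Proof.* Since $\mathbf K$ is nonnegative, (2) and (3) give

$$\bar{\mathbf v}^\pi\le\bar{\mathbf r}+\gamma\mathbf K\mathbf D^{\pi'}\bar{\mathbf v}^\pi.$$

The vector $\bar{\mathbf v}^{\pi'}$ satisfies the same relation with equality, so $\bar{\mathbf v}^\pi\le\bar{\mathbf v}^{\pi'}$ by Proposition 1. A vector that has been left is therefore never revisited. There are $N=|A|^{|S|}$ policies, so all but at most $N$ iterations find the same vector as their predecessor. By (T), each such iteration ends the run with conditional probability at least $q$. The run thus exceeds $N+k$ iterations with probability at most $(1-q)^k$, which proves (i).

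Let $\pi$ be the policy returned, and let $\mathbf u=\mathbf D^\pi\bar{\mathbf v}^\pi$. Using (3) with $\pi'=\pi$, and multiplying (2) by $\mathbf D^\sigma$, one has

$$\mathbf u\ge\mathbf D^\sigma\bar{\mathbf v}^\pi=\mathbf D^\sigma\bar{\mathbf r}+\gamma\mathbf D^\sigma\mathbf K\mathbf u\quad\text{for every }\sigma,\text{ with equality for }\sigma=\pi. \tag{8}$$

Row by row, $\|\mathbf P^\sigma-\mathbf D^\sigma\mathbf K\|_\infty\le2\delta$ and $\|\mathbf r^\sigma-\mathbf D^\sigma\bar{\mathbf r}\|_\infty\le\varepsilon$. Entries of $\mathbf D^\sigma\bar{\mathbf r}$ differ by at most $\Delta$, so each is within $\varepsilon+\Delta$ of every entry of $\mathbf r^\sigma$. Proposition 1 therefore applies to (1) and (8), both with $(\mathbf y,\mathbf z)=(\mathbf v^\sigma,\mathbf u)$ and with $(\mathbf y,\mathbf z)=(\mathbf u,\mathbf v^\pi)$. Adding the two conclusions gives

$$\mathbf v^\sigma-\mathbf v^\pi\le\frac{2(\varepsilon+\theta\Delta)}{1-\gamma}.$$

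Maximizing over $\sigma$ yields the first inequality in (7), because $\mathbf v^*\ge\mathbf v^\pi$. The second follows from $\theta\le\gamma\delta/(1-\gamma)$. $\square$

### 3.3 Tightness

The proof of the theorem is now complete. This section shows that nothing was given away to keep it short. The rewards of $M$ lie in an interval of length $2\varepsilon+\Delta$, so no policy loses more than $(2\varepsilon+\Delta)/(1-\gamma)$. The first bound in (7) is thus of interest only for $\theta\le1/2$, that is, for $\gamma\delta\le1-\gamma$. It is exact throughout this range.

**Proposition 3.** *Let $\varepsilon,\Delta\ge0$ and $\delta\in[0,1]$, with $\gamma\delta\le1-\gamma$. There is an instance with these parameters on which PISF, with uniform tie-breaking, can return a policy whose loss is $2(\varepsilon+\theta\Delta)/(1-\gamma)$.*

*Proof.* Let $V=\Delta/(1-\gamma)$ and

$$\mathbf D^1=\begin{bmatrix}1&0&0&0\\0&0&1&0\\0&0&0&1\end{bmatrix},\quad
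\mathbf D^2=\begin{bmatrix}0&1&0&0\\0&0&1&0\\0&0&0&1\end{bmatrix},\quad
\mathbf K=\begin{bmatrix}1-\delta&0&\delta\\1-\delta&\delta&0\\0&1&0\\0&0&1\end{bmatrix},\quad
\bar{\mathbf r}=\begin{bmatrix}\gamma\delta V\\0\\\Delta\\0\end{bmatrix}.$$

Define $M$ by $\mathbf P^1=\mathbf D^2\mathbf K$, $\mathbf P^2=\mathbf D^1\mathbf K$, $\mathbf r^1=\mathbf D^1\bar{\mathbf r}+\varepsilon$, and $\mathbf r^2=\mathbf D^2\bar{\mathbf r}-\varepsilon$. Since $\gamma\delta V\le\Delta$, the parameters are as required.

For every $\pi$, equation (2) gives $\bar v^\pi_3=V$ and $\bar v^\pi_4=0$, and then $\bar v^\pi_1=\bar v^\pi_2$. The two actions always tie, so PISF can return the policy that takes action 2 everywhere. Its value in $M$ at the first state is $-\varepsilon/(1-\gamma)$. Taking action 1 everywhere yields $\varepsilon/(1-\gamma)+w$ at that state, where $w=2\gamma\delta V+\gamma(1-\delta)w$. Hence $w=2\theta V$, and the difference between the two values equals the first bound in (7). $\square$

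### 3.4 Discussion

The original proof rests on four separate results: Proposition 1 of Barreto et al. (2014), the convergence theorem for policy iteration (Puterman, 1994, Theorem 6.4.2), and corollaries of Lemma 3.1 and Theorem 6.1 of Whitt (1978).

A more demanding benchmark is obtained by replacing Whitt's results with the short recursive proof of the simulation lemma (Jiang, 2018; reproduced by Lobel & Parr, 2024). This appears to be the simplest proof available from existing parts. Like the original, it works with the auxiliary MDP $\tilde M\equiv(S,A,\mathbf D^a\mathbf K,\mathbf D^a\bar{\mathbf r},\gamma)$. It needs five facts, each with an argument of its own:

| Fact needed by the benchmark | Counterpart in this paper |
|---|---|
| (a) $\mathbf D^\pi\bar{\mathbf v}^\pi$ is the value of $\pi$ in $\tilde M$, so PISF is policy iteration on $\tilde M$. | Not needed. Only the multiplication in (8) remains. |
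| (b) A greedy step does not decrease the value. | The zero-error case of Proposition 1. |
| (c) A policy that is greedy for its own value is optimal in $\tilde M$. | Not needed. |
| (d) Values in $\tilde M$ lie in an interval of length $\Delta/(1-\gamma)$. | The bound on $\beta$ in Proposition 1. |
| (e) Every policy has similar values in $M$ and $\tilde M$. | The bound on $\alpha$ in Proposition 1. |

Proposition 1 takes about as much work as (d) and (e), and the separate arguments for (a), (b), and (c) disappear. The saving comes from allowing inequalities in (4). The usual simulation lemma compares $\mathbf v^\sigma$ only with the value of $\sigma$ in $\tilde M$, and (a) and (c) are then needed to relate that value to what PISF computes. Proposition 1 compares $\mathbf v^\sigma$ with $\mathbf u$ directly.

The termination argument also does without strict improvement. The usual proof keeps the current action in a tie, so that every change of policy increases the value. PISF does not follow this convention, and weak monotonicity together with (T) covers both rules.

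## 4. Related Work

The ingredients of the proof have precedents in two lines of research. The contribution claimed here is their combination in the one-sided statement of Proposition 1 and the derivation of the whole theorem from it.

### 4.1 Policy Iteration

The zero-error case of Proposition 1 is the classical monotonicity principle behind policy improvement (Howard, 1960; Denardo, 1967). Bertsekas (2011) uses monotonicity to explain why policy iteration converges under aggregation, a setting close to that of PISF. The multiplication of (2) by $\mathbf D^\sigma$ in (8) is taken from Barreto et al. (2014).

### 4.2 Model Approximation

Comparing both $\mathbf v^*$ and $\mathbf v^\pi$ with one intermediate vector goes back to Whitt (1978). In that approach the vector is the optimal value function of the approximate model, and its Bellman residual is estimated in a separate step. Ávila Pires and Szepesvári (2016) give related bounds for factored linear models, and Bozkurt et al. (2024) do so for unbounded costs.

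The equality case of Proposition 1 is known. Suppose that both relations in (4) are equalities, that $\varepsilon=\|\mathbf r-\mathbf r'\|_\infty$, and that all rewards lie in an interval of length $L$. Taking $\Delta=L-\varepsilon$ and applying the proposition in both directions gives

$$\|\mathbf y-\mathbf z\|_\infty\le\frac{1}{1-\gamma+\gamma\delta}\left(\varepsilon+\frac{\gamma\delta L}{1-\gamma}\right).$$

Barreto et al. (2014, Proposition 2) obtain this bound from Whitt's Theorem 6.2(b). It is also the tight simulation lemma of Lobel and Parr (2024), who prove it by tracking the overlap of two state distributions over time and summing a series. Mastin and Jaillet (2012) bound the policy loss caused by transition errors through a multilinear program, and they give a tight example. In view of these works, no priority is claimed for the sharper constant in (7) or for its tightness.

Splitting two distributions along their entrywise minimum is the maximal-coupling construction (Levin & Peres, 2017), which Lobel and Parr also use. Comparing a subsolution with a supersolution at two different points, as in (6), is a familiar device in the theory of viscosity solutions (Crandall, Ishii, & Lions, 1992).

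## 5. Conclusion

Both guarantees of PISF follow from one comparison between solutions of Bellman inequalities. Multiplying the greedy inequality by $\mathbf K$ gives the hypothesis needed for termination, and multiplying the evaluation equation by $\mathbf D^\sigma$ gives the one needed for the error bound. The resulting proof is self-contained and establishes the theorem of Barreto et al. (2014) at full strength. Like that theorem, it assumes exact policy evaluation. Since Proposition 1 asks only for inequalities, it may also be useful for analyzing versions of PISF that solve (2) approximately.
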